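\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\mathbf{e}}

\title{Trajectories of a desired length for a Dubins vehicle among polygonal obstacles: PSPACE-hardness and exact computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the lengths that a planar Dubins vehicle can realise between two oriented points while avoiding static polygonal obstacles. We prove that deciding whether a desired length is reachable is PSPACE-hard for rational data written in binary, even for a closed holding pattern. When a tolerance, also written in binary, is allowed, the problem is PSPACE-complete. The hard instances have exponentially long trajectories and exponentially narrow passages. In them, the lateral offset of the vehicle on a closed track stores a counter, and the desired length forces every lap to update it correctly. We also show that every reachable length $l$ is attained with $O(1+l)$ changeover points, with a constant depending on the obstacles, and that the reachable lengths up to any rational bound can be computed exactly from rational data. Finally, for given obstacles and oriented points, the reachable lengths have finitely many gaps for every turning radius with at most one exception.
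\end{abstract}

\noindent\textit{Key words:} Dubins vehicle, reachable lengths, polygonal obstacles, computational complexity

\section{Introduction}

A vehicle moving at a constant speed can adjust its time of arrival only through the length of its trajectory. Holding patterns, impact time guidance and simultaneous arrival therefore lead to the same question: which lengths can a curvature-bounded trajectory between two oriented points have?

In the absence of obstacles, the answer is known. The shortest trajectory is described in \cite{dubins}. Using the reachable sets of \cite{patsko}, the authors in \cite{chen} show that the reachable lengths form a half-line from which at most one open interval has been removed. The authors in \cite{rao} show that three circular arcs attain each of these lengths, so that two changeover points always suffice. They propose the presence of obstacles as a next step.

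The literature on polygonal obstacles concentrates on feasible and shortest trajectories. Feasibility is decided in exponential time in \cite{fortune}, and an output-sensitive algorithm is given in \cite{backer}. Shortest trajectories are approximated in \cite{jacobs,agarwalwang}. They are computed exactly inside a convex polygon in \cite{convex}, and among obstacles of bounded curvature in \cite{moderate}. The authors in \cite{reifwang} prove that the shortest trajectory problem is NP-hard. A simpler proof is given in \cite{kkp}, which also shows that deciding the existence of a trajectory without self-intersections is NP-hard. To our knowledge, no lower bound beyond NP-hardness has been published for one such vehicle travelling between two oriented points among static polygons. The classical PSPACE-hardness results in motion planning use many degrees of freedom \cite{reif} or moving obstacles \cite{reifsharir}.

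In this work, we determine how obstacles change the problem of planning a trajectory of a desired length. We obtain the following results.
\begin{itemize}
\item \textit{Complexity:} Our main result is that deciding whether a desired length is reachable is PSPACE-hard, and that the version with a tolerance is PSPACE-complete (Theorem \ref{thm:main}). All numbers are rational and written in binary. Simultaneous arrival of two vehicles by a deadline is also PSPACE-hard (Corollary \ref{cor:two}).
\item \textit{Number of changeover points:} Every reachable length $l$ is attained by $O(1+l)$ straight segments and arcs of minimum radius, where the constant depends on the obstacles (Theorem \ref{thm:normal}). Linear growth cannot be avoided.
\item \textit{Exact computation:} For rational data, the reachable lengths up to any rational bound can be computed exactly (Theorem \ref{thm:compute}). Hence, the problem without a tolerance is decidable. We do not prove that it belongs to PSPACE.
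\item \textit{Set of reachable lengths:} For given obstacles and oriented points, this set is a finite union of closed intervals for every turning radius except at most one (Theorem \ref{thm:gaps}). The exception can occur.
\end{itemize}

Storing information in a bundle of exponentially many nearby paths is an idea of \cite{cannyreif}, and it underlies the NP-hardness proofs in \cite{reifwang,kkp}. The new ingredient here is a closed track on which the same obstacles act exponentially many times, together with an inequality that charges every corruption of the stored value to the length.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and state the problems. Section \ref{sec:exist} describes the set of reachable lengths. Section \ref{sec:track} constructs the track, and Section \ref{sec:complexity} derives the complexity results from it. Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusion} closes with open questions.

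\section{Preliminaries and Notations}
\label{sec:prelim}

We take the minimum turning radius as the unit of length, except in Theorem \ref{thm:gaps}. We write $\e(\theta)=(\cos\theta,\sin\theta)$.

\begin{definition}
A \emph{trajectory} from $A=(\mathbf a,\alpha)$ to $B=(\mathbf b,\beta)$ is a curve $\Lambda:[0,l]\to\R^2$ with $\Lambda'=\e(\theta)$ for a $1$-Lipschitz \emph{heading} $\theta:[0,l]\to\R$, such that
\[
\Lambda(0)=\mathbf a,\quad \Lambda'(0)=\e(\alpha),\quad \Lambda(l)=\mathbf b,\quad \Lambda'(l)=\e(\beta).
\]
Its length is $l(\Lambda)=l$. It is a \emph{$CS$ trajectory} if it consists of finitely many \emph{pieces}, each a straight segment or an arc of unit radius. Consecutive pieces meet at \emph{changeover points}.
\end{definition}

As in \cite{chen,rao}, a trajectory may cross or retrace itself. Those papers also require it to be piecewise $C^2$. By Theorem \ref{thm:normal}, this makes no difference to the reachable lengths.

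\begin{definition}
A \emph{free space} is a closed set $\F\subset\R^2$ whose boundary consists of finitely many disjoint simple closed polygons, and which lies on exactly one side of each edge. Consecutive edges are not collinear. The \emph{set of reachable lengths} $\LL$ consists of the lengths of all trajectories from $A$ to $B$ contained in $\F$.
\end{definition}

Our lower bound starts from a problem on automata. A \emph{bounded one-counter automaton} has finitely many locations, an integer bound $\bar c$, and transitions $(i,p,j)$, where $i,j$ are locations and $p$ is an integer with $|p|\le\bar c$. Such a transition leads from the state $(i,c)$ to the state $(j,c+p)$ provided that $c$ and $c+p$ lie in $\{0,\dots,\bar c\}$.

\begin{theorem}[\cite{fj}]
\label{thm:fj}
Given a bounded one-counter automaton with its numbers in binary, and two locations $i_0,j_0$, it is PSPACE-complete to decide whether $(j_0,0)$ can be reached from $(i_0,0)$.
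\end{theorem}

The formulation in \cite{fj} also allows inequality tests and a non-zero target value. A test is simulated by two opposite transitions, and the target value is subtracted by one more transition.

We use two further facts. First, for a semialgebraic set defined over $\mathbb Q$, one can compute its connected components, a partition into finitely many smooth semialgebraic manifolds, and a point with algebraic coordinates in each of these sets. Quantifiers can also be eliminated effectively \cite{bpr}. Second, by the Hermite--Lindemann theorem, $e^{i\vartheta}$ is transcendental for every algebraic $\vartheta\ne0$ \cite{baker}.

\section{Problem Statement}
\label{sec:problem}

An instance consists of $\F$, $A$, $B$ and a desired length $l_o>0$. The data are \emph{rational} if the vertices of $\F$, the vectors $\mathbf a,\mathbf b,\e(\alpha),\e(\beta)$ and the number $l_o$ are rational. The size of an instance is the length of its binary description.

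\medskip
\noindent\textbf{Problem P1.} \textit{Given rational data, decide whether $l_o\in\LL$.}
\medskip

An exact problem may be difficult merely because numbers must be compared exactly. To separate this issue from the geometry, we also allow a rational tolerance $\varepsilon\in(0,1)$.

\begin{definition}
An \emph{$\varepsilon$-trajectory} is a unit-speed curve that starts at $A$, has a $(1+\varepsilon)$-Lipschitz heading, and stays within distance $\varepsilon$ of $\F$. Its length, final position and final unit tangent must be within $\varepsilon$ of $l_o$, $\mathbf b$ and $\e(\beta)$, respectively.
\end{definition}

\noindent\textbf{Problem P2.} \textit{Given rational data and $\varepsilon$ in binary, answer yes if $l_o\in\LL$, and answer no if no $\varepsilon$-trajectory exists.}
\medskip

P2 is a promise problem: either answer is accepted in the remaining cases. We first study the set $\LL$ and show that P1 is decidable. Sections \ref{sec:track} and \ref{sec:complexity} can be read independently of that analysis.

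\section{Existence of $CS$ trajectories and the set of reachable lengths}
\label{sec:exist}

The three arcs of \cite{rao} need not remain in $\F$, even when they replace a very short part of a trajectory that touches an obstacle. We therefore use a replacement whose position can be controlled. It is a form of the classical rearrangement of a curve according to its tangent directions.

\subsection{Replacement of a trajectory by arcs and segments}

\begin{lemma}
\label{lem:sort}
Let the heading of a trajectory start at $\theta_0$, end at $\theta_1\le\theta_0$, and have range $[\theta_-,\theta_+]$. There is a $CS$ trajectory with at most seven pieces, the same length and the same oriented end points, whose heading rises from $\theta_0$ to $\theta_+$, falls to $\theta_-$, and rises to $\theta_1$. If $\theta_1\ge\theta_0$, the same holds with the order $\theta_0,\theta_-,\theta_+,\theta_1$.
\end{lemma}

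\begin{proof}
Let $\mu(I)$ be the length travelled with heading in $I$. The length of the trajectory is $\int d\mu$, and its displacement is $\int\e\,d\mu$. Put $n=1$ on $(\theta_1,\theta_0)$, and $n=2$ on $(\theta_-,\theta_1)$ and $(\theta_0,\theta_+)$. The heading traverses each subinterval $I$ of these three intervals at least $n$ times, and each traversal takes length at least $|I|$. Thus $\nu=\mu-n\,d\theta$ is a non-negative measure.

Every point in the convex hull of a circular arc lies on a chord of that arc. Hence, there is a measure with at most two atoms in $[\theta_-,\theta_+]$ that has the same mass and the same integral of $\e$ as $\nu$. Take three unit arcs whose headings run through $\theta_0,\theta_+,\theta_-,\theta_1$. They account for $n\,d\theta$. For each atom, insert into the middle arc a segment with the corresponding heading and length. The second statement follows by reflection.
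\end{proof}

\begin{lemma}
\label{lem:half}
Let a trajectory of length less than $\pi$ lie in a closed half-plane $H$. There is a $CS$ trajectory in $H$ with at most $21$ pieces, the same length and the same oriented end points, whose headings lie in the range of the original heading.
\end{lemma}

\begin{proof}
The range contains at most one heading $\theta_*$ parallel to $\partial H$. If it contains none, apply Lemma \ref{lem:sort}. The signed distance to $\partial H$ is monotone along the replacement, which therefore stays in $H$.

Otherwise, cut the trajectory at the first and the last point with heading $\theta_*$. On each outer part, $\theta-\theta_*$ does not change sign, and the same argument applies. The middle part starts and ends with heading $\theta_*$, so both orders in Lemma \ref{lem:sort} are available. Choose the order that first moves away from $\partial H$. The signed distance then rises and afterwards falls, so its minimum is attained at an end point.
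\end{proof}

Choose $\delta\in(0,1]$ with the following two properties.
\begin{enumerate}
\item[i.] Every closed disc of radius $\delta$ meets at most two edges of $\F$, and it meets two only if they are consecutive.
\item[ii.] The lines through any two consecutive edges make an angle greater than $\delta$.
\end{enumerate}
For rational data, such a $\delta$ is found by repeated halving.

\begin{theorem}
\label{thm:normal}
Every $l\in\LL$ is the length of a $CS$ trajectory from $A$ to $B$ in $\F$ with at most $42\lceil l/\delta\rceil$ pieces.
\end{theorem}

\begin{proof}
Cut a trajectory of length $l$ into $\lceil l/\delta\rceil$ parts of length at most $\delta$. Fix one part, and let $D$ be the disc of radius $\delta$ about its initial point. Any replacement of the same length stays in $D$. By property i, $\F$ agrees inside $D$ with the whole plane, a half-plane, or the intersection or union of two half-planes $H_1,H_2$ bounded by the lines of consecutive edges. Lemmas \ref{lem:sort} and \ref{lem:half} settle the first two situations. In the other two, property ii lets us assume that no heading of the part is parallel to $\partial H_2$.

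\textbf{Case 1:} $H_1\cap H_2$. Apply Lemma \ref{lem:half} with $H_1$. The signed distance to $\partial H_2$ is monotone along the replacement, so it also stays in $H_2$.

\textbf{Case 2:} $H_1\cup H_2$. The part crosses $\partial H_2$ at most once. Cut it there into a portion in $H_2$ and a portion in $H_1$, and apply Lemma \ref{lem:half} to each.

In all cases, at most $42$ pieces replace the part.
\end{proof}

\subsection{Computation of the reachable lengths}

The next proof combines real algebraic geometry with transcendence theory, as is done in \cite{chang} for Euclidean shortest paths among discs. Call a real number \emph{explicit} if it equals $x+\vartheta$, where $x$ is a real algebraic number and $e^{i\vartheta}$ is algebraic. It is specified by these two algebraic numbers and a rough approximation of $\vartheta$. By the Hermite--Lindemann theorem, $x+\vartheta=x'+\vartheta'$ holds only if $x=x'$ and $\vartheta=\vartheta'$. Equality of explicit numbers is therefore decidable, and unequal ones can be compared numerically.

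\begin{theorem}
\label{thm:compute}
For every $L>0$, the set $\LL\cap[0,L]$ is a finite union of closed intervals. If the data and $L$ are rational, then the end points are explicit and can be computed. In particular, P1 is decidable.
\end{theorem}

\begin{proof}
Consider $42\lceil L/\delta\rceil$ pieces, and fix for each whether it is a left arc, a right arc or a segment. Describe a segment by its length $t_j\in[0,1]$, and an arc of length $\lambda$ by $t_j=\tan(\lambda/2)\in[0,1]$. Positions and tangents are rational functions of these parameters. Hence, the set $X$ of parameters that give a trajectory from $A$ to $B$ in $\F$ is compact and semialgebraic. The length is
\[
f(t)=\sum_{\text{segments}}t_j+\sum_{\text{arcs}}2\arctan t_j .
\]
The pieces in Theorem \ref{thm:normal} have length at most $1$. Thus $\LL\cap[0,L]$ is the union of the sets $f(X)\cap[0,L]$ over the finitely many choices of types. Each of the finitely many components of $X$ is mapped onto a closed interval, which proves the first statement.

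For rational data, compute these components and partition each into smooth semialgebraic manifolds. The gradient of $f$ is a rational function, so the critical points of $f$ on each manifold form a semialgebraic set defined over $\mathbb Q$. Any two points in a component of this critical set are joined inside it by a piecewise smooth path. Hence, $f$ is constant on that component. Its value is explicit and is obtained at an algebraic sample point. The minimum and maximum of $f$ on a component of $X$ are the smallest and largest of the values obtained there.
\end{proof}

\subsection{Variation of the turning radius}

Fix $\F$, $A$ and $B$, and let $\LL_r$ be the set of reachable lengths for minimum turning radius $r$.

\begin{theorem}
\label{thm:gaps}
There is $r_*\in[0,\infty]$ such that $\LL_r$ is bounded for $r>r_*$ and contains a half-line for $r<r_*$. For every $r\ne r_*$, the set $\LL_r$ is a finite union of closed intervals.
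\end{theorem}

\begin{proof}
Let $r_*$ be the supremum of the radii for which $\LL_r$ is unbounded, or $0$ if there are none. Let $r<r_*$, and choose $r_1>r$ with $\LL_{r_1}$ unbounded. By Theorem \ref{thm:compute} and scaling, we only need to find a half-line in $\LL_r$.

It suffices to find a trajectory from $A$ to $B$ and a closed loop based at one of its oriented points, such that the loop stays in $\F$ under dilations about that point by all factors in some $[1,1+\tau]$. If their lengths are $l$ and $\lambda$, then $\LL_r$ contains $[l+k\lambda,\,l+k\lambda(1+\tau)]$ for every $k\ge1$, and these intervals cover a half-line.

If the trajectories of radius $r_1$ are not confined to a bounded set, take a circle far from the obstacles as the loop. Otherwise, use a partition of unity to choose a smooth, compactly supported vector field $V$ that points strictly to the free side along every closed edge. Replace a trajectory $\Lambda$ of radius $r_1$ by $\Lambda+t\,w\,V(\Lambda)$. Here $w$ is a cut-off function with uniformly bounded derivatives, which vanishes near the ends and equals $1$ at arc length at least $1$ from them. For a fixed small $t>0$, the new curve lies in $\F$ and has curvature bounded strictly below $1/r$. Where $w=1$, it has positive clearance from $\partial\F$. Both margins are independent of $\Lambda$.

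By compactness, a sufficiently long curve of this kind has two arbitrarily close oriented points that are at least $1$ apart along the portion where $w=1$. A small cubic correction on the last unit of length closes the part between them into a loop. The two margins leave room for this correction and for a small dilation.
\end{proof}

\section{Simulation of a counter on a closed track}
\label{sec:track}

\subsection{A walk problem}

We first absorb the locations of an automaton into its counter. A \emph{walk instance} consists of positive integers $M$ and $N$, a list $S$ of integers in $[-M,M]$, and a set $G\subset\{0,\dots,M\}$ with $0\in G$, given as a list of disjoint integer intervals. All numbers are in binary. A \emph{walk} is a sequence $x_0,\dots,x_{2N}$ in $G$ with
\[
x_0=x_{2N}=0,\qquad x_{i+1}-x_i\in S\quad(0\le i<2N).
\]

\begin{lemma}
\label{lem:walk}
It is PSPACE-hard to decide whether a walk exists.
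\end{lemma}

\begin{proof}
Take an automaton as in Theorem \ref{thm:fj}. By subdividing transitions, assume that $i\ne j$ in every transition $(i,p,j)$. Add three locations $0,f,f'$, and add the transitions
\[
0\to i_0,\quad j_0\to f,\quad f\to f',\quad f'\to f,\quad f\to0,\quad f'\to0,
\]
all with $p=0$. Allow only the counter value $0$ at location $0$. Number the locations $0,\dots,q-1$, and put $N=q(\bar c+1)$. A run of exactly $2N$ steps from $(0,0)$ to itself exists if and only if $(j_0,0)$ is reachable from $(i_0,0)$ in the original automaton. Indeed, a shortest run can be padded between $f$ and $f'$, and any first return to $(0,0)$ passes through $(j_0,0)$.

Let $K=2\bar c+1$ and $M=K2^q$. Encode $(i,c)$ as $K(2^i-1)+c$, and let $G$ be the set of codes of allowed states. For each transition $(i,p,j)$, put $K(2^j-2^i)+p$ into $S$. If this number leads from the code of $(k,c)$ to the code of $(k',c')$, then
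\[
K\big((2^{k'}-2^k)-(2^j-2^i)\big)=p+c-c'.
\]
The right side has absolute value less than $K$, so both sides vanish. Since $i\ne j$, it follows that $(k,k')=(i,j)$ and $c'=c+p$. Thus the walks are exactly the encoded runs.
\end{proof}

\subsection{The track and its gates}

In the rest of this section, all constants in $O(\cdot)$ are independent of the walk instance. Let $A=B=((1,0),0)$, $\mathbf o_1=(1,1)$ and $\mathbf o_2=(-1,1)$. The \emph{track} $\Gamma$ starts at $A$ and turns left about $\mathbf o_1$ through the angle $3\pi/2$ to $(0,1)$. It then turns right about $\mathbf o_2$ through $\pi/2$ to $(-1,0)$. Its second half is the image of the first under $\mathbf p\mapsto-\mathbf p$. Thus $\Gamma$ is a simple closed $LRLR$ trajectory of length $4\pi$, as shown in Fig.~\ref{fig:track}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
\draw[thick] (1,0) arc (-90:180:1) arc (0:-90:1) arc (90:360:1) arc (180:90:1);
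\foreach \ang in {0,180}{
\begin{scope}[rotate=\ang]
\draw[very thick] (1,-.17)--(1,.17);
\draw[very thick] (1.587,1.587)--(1.827,1.827);
\draw[very thick] (-.413,.413)--(-.173,.173);
\fill (1,1) circle (.03);
\fill (-1,1) circle (.03);
\end{scope}}
\node[above] at (1,1) {$\mathbf o_1$};
\node[above] at (-1,1) {$\mathbf o_2$};
\node[below right] at (1,-.1) {\small test gate at $A$};
\node[right] at (1.85,1.85) {\small step gate};
\node[left] at (-.42,.5) {\small pin gate};
\end{tikzpicture}
\caption{The track $\Gamma$ and six of its sixteen gates}
\label{fig:track}
\end{figure}

A point near $\Gamma$ has a unique nearest point on $\Gamma$. Let $\varphi$ be the arc length coordinate of that nearest point, and let $R$ be the distance to the centre of the corresponding arc. We call $R-1$ the \emph{offset}. On the normal through a junction of two arcs, the two offsets are opposite numbers.

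\begin{lemma}
\label{lem:follow}
Let $h$ be sufficiently small. Suppose that a unit-speed curve $\Lambda$ of length at least $1$ and curvature at most $2$ starts at $A$ and stays within $h$ of $\Gamma$. Then the angle $\chi$ between $\Lambda'$ and the tangent of $\Gamma$ at the nearest point is $O(\sqrt h)$, and
\begin{equation}
\label{eq:phi}
\varphi'=\frac{\cos\chi}{R}=1+O(h).
\end{equation}
\end{lemma}

\begin{proof}
Given $s$, choose $\tau=\pm\sqrt h$ so that $\Lambda(s+\tau)$ is defined. The points $\mathbf p,\mathbf p'$ of $\Gamma$ nearest to $\Lambda(s)$ and $\Lambda(s+\tau)$ satisfy $\mathbf p'-\mathbf p=\tau\Lambda'(s)+O(h)$. Since $\Gamma$ is a fixed simple closed curve of bounded curvature, the component of $\mathbf p'-\mathbf p$ normal to $\Gamma$ at $\mathbf p$ is $O(|\mathbf p'-\mathbf p|^2)=O(h)$. Hence, $\sin\chi=O(\sqrt h)$. As $\chi$ is continuous and starts at $0$, we get $\chi=O(\sqrt h)$. Polar coordinates about the centre of the arc give \eqref{eq:phi}.
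\end{proof}

Fix $\eta>0$ so small that Lemma \ref{lem:follow} with $h=2\eta$ gives $|\chi|\le0.1$ and $|\varphi'-1|\le0.1$. Fix a \emph{corridor}, that is, a free space with rational vertices that contains the $\eta/2$-neighbourhood of $\Gamma$ and lies in its $\eta$-neighbourhood.

\begin{remark}
In the corridor, every length $4\pi k$ is reachable. By Lemma \ref{lem:follow}, a trajectory of this length makes at least $0.9k$ laps, and it turns both left and right in each lap. The linear growth in Theorem \ref{thm:normal} is therefore necessary.
\end{remark}

Given a walk instance, put
\begin{equation}
\label{eq:scales}
\sigma=\frac1{C_2MN},\qquad u=\frac\sigma M,\qquad \omega=C_1\sigma^2,\qquad \varepsilon=\sigma^2 .
\end{equation}
Here $C_1\ge4$ and $C_2$ are absolute integer constants. We fix $C_1$ in the proof of Lemma \ref{lem:yes} and then take $C_2$ sufficiently large. The offset $u$ represents one unit of the counter.

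A \emph{gate} is the normal segment with offsets in $[-2\eta,2\eta]$ at one of the sixteen points of $\Gamma$ where $\varphi$ is a multiple of $\pi/4$. At a junction, the offset along a gate refers to the left arc. Each gate has a set of \emph{nominal} offsets.
\begin{itemize}
\item At the \emph{test gate}, at the start of each left arc, these are the intervals $[ug,ug']$ for the listed intervals $\{g,\dots,g'\}$ of $G$.
\item At the \emph{step gate}, in the middle of each left arc, they are the numbers $ua/\sqrt2$ with $a\in S$.
\item At the \emph{pin gate}, in the middle of each right arc, the only nominal offset is $0$.
\item At the other ten gates, all offsets in $[-2\sigma,2\sigma]$ are nominal.
\end{itemize}
The \emph{closed part} of a gate consists of the points whose offsets are at distance at least $3\omega$ from the nominal set. It is a union of segments separated by at least $6\omega$. Surround each segment by a rational quadrilateral that contains its $2\sigma^2$-neighbourhood and lies in its $\omega$-neighbourhood. The free space $\F$ is obtained by removing these quadrilaterals from the corridor and taking the closure. Finally, choose a rational $l_o$ with
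\begin{equation}
\label{eq:lo}
4\pi N(1+\sigma^2)\le l_o\le4\pi N(1+3\sigma^2).
\end{equation}
The number of vertices is linear in the lengths of the lists $G$ and $S$, and $O(1+\log MN)$ bits suffice for each number. The construction takes polynomial time.

\subsection{From a walk to a trajectory}

\begin{lemma}
\label{lem:yes}
If a walk exists, then $l_o\in\LL$.
\end{lemma}

\begin{proof}
We build one half-lap for each $i=0,\dots,2N-1$. For even $i$, it uses a left and a right unit circle with the centres
\[
\mathbf o_1+u(x_{i+1},-x_i)\qquad\text{and}\qquad \mathbf o_2+u(x_{i+1},x_{i+1}).
\]
For odd $i$, it uses the negatives of these points. Put $\lambda_i=u(x_i+x_{i+1})\in[0,2\sigma]$. By symmetry, we only describe even $i$.

The half-lap starts at $(1-ux_i,-ux_i)$ with heading $0$. A horizontal segment of length $\lambda_i$ leads to the lowest point of the left circle. The two centres differ by $(-2,\lambda_i)$. Hence, the common tangent that leads from the left circle to the right circle has length $\lambda_i$ and heading $3\pi/2-2\arctan(\lambda_i/2)$. Follow the left circle, this tangent and the right circle to the lowest point $(-1+ux_{i+1},ux_{i+1})$ of the latter. The heading there is $\pi$, and the next half-lap starts at this oriented point. The length of the half-lap is
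\begin{equation}
\label{eq:halflap}
2\pi+2\lambda_i-4\arctan(\lambda_i/2)=2\pi+O(\sigma^3),
\end{equation}
and it is at least $2\pi$. Since $x_0=x_{2N}=0$, the half-laps form a trajectory from $A$ to $B$. By \eqref{eq:lo} and \eqref{eq:halflap}, a dilation about $(1,0)$ by a factor in $[1,1+3\sigma^2]$ gives it length exactly $l_o$. This preserves the curvature bound and moves every point by $O(\sigma^2)$.

It remains to check the obstacles. A unit circle whose centre is shifted by $\mathbf c$ crosses the gate with outward radial direction $\mathbf n$ at offset $\mathbf c\cdot\mathbf n+O(|\mathbf c|^2)$. Therefore, up to $O(\sigma^2)$, the offsets at the test, step and pin gates are
\[
ux_i,\qquad u(x_{i+1}-x_i)/\sqrt2,\qquad 0,
\]
and all offsets are at most $\sqrt2\sigma$ in absolute value. Choose $C_1$ so that these errors are at most $\omega$. The trajectory stays in the corridor, and it crosses each gate at an angle within $O(\sigma)$ of a right angle. Consequently, its distance from the closed parts exceeds $\omega$, and it lies in $\F$.
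\end{proof}

\subsection{From a trajectory to a walk}

The gates alone do not make the vehicle keep the stored value, since it can drift sideways between them. We now show that any drift has to be paid for in length, and that \eqref{eq:lo} leaves too little length for a drift of one unit.

\begin{lemma}
\label{lem:no}
If an $\varepsilon$-trajectory exists, then a walk exists. The condition on the final tangent is not needed.
\end{lemma}

\begin{proof}
Let $\Lambda$ be an $\varepsilon$-trajectory. By Lemma \ref{lem:follow}, it crosses the gates in cyclic order. It cannot meet their closed parts, so every crossing is within $3\omega$ of a nominal offset. After removing a final portion or appending a segment, of length $O(\sigma^2)$ in either case, we may assume that $\Lambda$ ends on the initial gate, at offset $O(\sigma^2)$, after $k$ full laps. By \eqref{eq:lo},
\begin{equation}
\label{eq:budget}
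l(\Lambda)=4\pi N+O(N\sigma^2).
\end{equation}
The gates at the junctions cut $\Lambda$ into $4k$ \emph{passages}, each following one arc of $\Gamma$. On a passage along the arc with centre $\mathbf o$, put
\[
y(s)=\tfrac12\big(|\Lambda(s)-\mathbf o|^2-1\big)=(R-1)+\tfrac12(R-1)^2 .
\]
Since $R\le1+y$, we have $y''=1+(\Lambda-\mathbf o)\cdot\Lambda''\ge1-(1+\varepsilon)(1+y)$ almost everywhere. Thus
\begin{equation}
\label{eq:rho}
\rho:=y''+y+2\sigma^2\ge0 .
\end{equation}

\textbf{Step 1: The offsets are $O(\sigma)$, and $k=N$.}
The function $z=y+2\sigma^2$ satisfies $z''+z\ge0$. By the maximum principle, whenever $s_1<s_2<s_3<s_1+\pi$,
\begin{equation}
\label{eq:three}
z(s_2)\sin(s_3-s_1)\le z(s_1)\sin(s_3-s_2)+z(s_3)\sin(s_2-s_1).
\end{equation}
Each passage meets at least three gates, including those at its ends. Consecutive crossings are between $0.7$ and $0.9$ apart in arc length, and $z=O(\sigma)$ at each of them. Taking $s_1,s_3$ at consecutive crossings in \eqref{eq:three} bounds $z$ from above. Taking $s_1,s_2$, or $s_2,s_3$, at consecutive crossings bounds $z$ from below on the adjacent interval. Hence, $y=O(\sigma)$ throughout.

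Lemma \ref{lem:follow} now gives $\varphi'=1+O(\sigma)$, so $l(\Lambda)=4\pi k(1+O(\sigma))$. Comparison with \eqref{eq:budget} yields $|k-N|=O(N\sigma)<1$, that is, $k=N$.

\textbf{Step 2: Drift is bounded by excess length.}
Consider a passage of length $t$ along an arc of angle $\gamma\in\{3\pi/2,\pi/2\}$. Let $y_0,y_m,y_1$ be the values of $y$ at its first, middle and last gate. Define its \emph{drift} as
\[
\Delta=y_0+y_1-2\cos(\gamma/2)\,y_m .
\]
Let $d(s)$ equal $0$ at both ends of the passage and $\gamma/2$ at the middle gate, and let it be linear on each of the two halves. By Step 1, $|d'|=1+O(\sigma)$. Let $g$ be a fixed smooth function with $g(0)=0$, and integrate $g(d)y''$ by parts twice on each half. The terms containing $y'$ vanish at the ends and cancel in the middle. Since $y=O(\sigma)$, we obtain
\begin{equation}
\label{eq:parts}
\int g(d)\,\rho\,ds=\int(g''+g)(d)\,y\,ds+g'(0)(y_0+y_1)-2g'(\gamma/2)\,y_m+O(\sigma^2).
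\end{equation}
The choice $g(d)=\sin d$ gives
\begin{equation}
\label{eq:drift}
\int\rho\sin d\,ds=\Delta+O(\sigma^2).
\end{equation}
Next, take $g(d)=1-\cos d+\sin d$, for which $g''+g=1$ and $g'(0)=1$. On a left arc, $g'(\gamma/2)=g'(3\pi/4)=0$. On a right arc, the pin gate gives $y_m=O(\sigma^2)$. In both cases, the term with $y_m$ drops out of \eqref{eq:parts}, leaving
\begin{equation}
\label{eq:cost}
\int\rho\,(1-\cos d+\sin d)\,ds=\int y\,ds+y_0+y_1+O(\sigma^2).
\end{equation}
By \eqref{eq:phi}, $\varphi'\le1/R=1-y+O(\sigma^2)$, and hence $\int y\,ds\le t-\gamma+O(\sigma^2)$. Moreover, $0\le\sin d\le1-\cos d+\sin d$ for $0\le d\le3\pi/4$. Combining these facts with \eqref{eq:rho}, \eqref{eq:drift} and \eqref{eq:cost}, we get
\begin{equation}
\label{eq:key}
|\Delta|\le t-\gamma+y_0+y_1+O(\sigma^2).
\end{equation}

Now sum \eqref{eq:key} over the $4N$ passages. At each junction, the two offsets are opposite, so the two values of $y$ add up to $O(\sigma^2)$. The first and last values are also $O(\sigma^2)$. The angles $\gamma$ add up to $4\pi N$. By \eqref{eq:budget},
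\begin{equation}
\label{eq:total}
\sum|\Delta|=O(N\sigma^2).
\end{equation}

\textbf{Step 3: Reading the walk.}
Let $\xi_0,\dots,\xi_{2N}$ be the successive offsets at the test gates. In half-lap $i$, the step gate selects some $a_i\in S$ with $\sqrt2\,y_m=ua_i+O(\sigma^2)$. Let $\Delta_i^L$ and $\Delta_i^R$ be the drifts of its left and right passages. Up to $O(\sigma^2)$, the left passage ends with $y_1=-\xi_i-ua_i+\Delta_i^L$. The sign changes at the junction, so the right passage ends with $y_1=-\xi_i-ua_i+\Delta_i^L+\Delta_i^R$. After one more change of sign,
\[
\xi_{i+1}=\xi_i+ua_i-\Delta_i^L-\Delta_i^R+O(\sigma^2).
\]
Put $x_i=a_0+\dots+a_{i-1}$. Since $\xi_0=0$, \eqref{eq:total} and \eqref{eq:scales} give
\[
|\xi_i/u-x_i|=O(N\sigma^2/u)=O(1/C_2).
\]
Also $3\omega/u=O(1/C_2)$. For large $C_2$, the integer $x_i$ is thus at distance less than $1$ from the real hull of one of the intervals of $G$, and so belongs to $G$. In the same way, $\xi_{2N}=O(\sigma^2)$ gives $x_{2N}=0$. Hence, $x_0,\dots,x_{2N}$ is a walk.
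\end{proof}

\begin{remark}
The identity $g'(3\pi/4)=0$ is the reason for the shape of the track. It makes all openings of a step gate cost the same length to first order. The vehicle can therefore choose its transition freely, but it cannot save length by this choice and spend it on drift.
\end{remark}

\section{Complexity of planning a trajectory of desired length}
\label{sec:complexity}

We begin with an upper bound, obtained by a standard discretisation.

\begin{lemma}
\label{lem:upper}
P2 can be solved in space polynomial in the size of the input. It can also be solved in time polynomial in that size and in $(1+l_o)/\varepsilon$.
\end{lemma}

\begin{proof}
Put $\zeta=\varepsilon/(20(1+l_o))$, $m=\lceil l_o/\zeta\rceil$ and $h=l_o/m\le\zeta$. For $|k|\le m$, let $\mathbf v_k\in h\zeta\,\mathbb Z^2$ be a rounding of $h\,\e(\alpha+kh)$ with error at most $h\zeta$. Consider the graph whose nodes are the triples $(j,k,\mathbf p)$ with
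\[
0\le j\le m,\quad |k|\le m,\quad \mathbf p\in\mathbf a+h\zeta\,\mathbb Z^2,\quad |\mathbf p-\mathbf a|\le2l_o,\quad \operatorname{dist}(\mathbf p,\F)\le\varepsilon/2 .
\]
Its edges lead from $(j,k,\mathbf p)$ to $(j+1,k\pm1,\mathbf p+\mathbf v_k)$. Answer yes if some node $(m,k,\mathbf p)$ with $|\mathbf p-\mathbf b|\le\varepsilon/2$ and $|\mathbf v_k/h-\e(\beta)|\le\varepsilon/2$ can be reached from $(0,0,\mathbf a)$.

Suppose that $\Lambda$ is a trajectory of length $l_o$ from $A$ to $B$ in $\F$, with heading $\theta$ and $\theta(0)=\alpha$. Choose $k_0=0$ and $k_{j+1}=k_j\pm1$ so that $|\alpha+k_jh-\theta(jh)|\le h$ for all $j$. The displacement of $\Lambda$ in step $j$ differs from $\mathbf v_{k_j}$ by at most $3h\zeta$. The accumulated error is at most $3l_o\zeta<\varepsilon/2$, and the final tangent differs from $\mathbf v_{k_m}/h$ by at most $2\zeta$. So the answer is yes.

Conversely, an accepted path in the graph determines a chain of $m$ unit arcs of length $h$. Each point of this chain is within $2l_o\zeta+h<\varepsilon/2$ of the position of the corresponding node. Its final tangent is within $\zeta$ of $\mathbf v_k/h$. Hence, it is an $\varepsilon$-trajectory.

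The number of nodes is polynomial in $(1+l_o)/\varepsilon$, which gives the time bound. A path can be guessed while storing only the current node, whose description has polynomial size. The space bound follows from Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{savitch}.
\end{proof}

\begin{theorem}
\label{thm:main}
For rational data written in binary, P1 is PSPACE-hard and P2 is PSPACE-complete. Hardness holds even when $\F$ is bounded and $A=B$, and also when the final heading is left free.
\end{theorem}

\begin{proof}
Section \ref{sec:track} turns a walk instance into $\F,A,B,l_o,\varepsilon$ in polynomial time. If a walk exists, then $l_o\in\LL$ by Lemma \ref{lem:yes}. If none exists, Lemma \ref{lem:no} excludes every $\varepsilon$-trajectory, whatever its final heading, and in particular $l_o\notin\LL$. The theorem now follows from Lemmas \ref{lem:walk} and \ref{lem:upper}.
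\end{proof}

\begin{corollary}
\label{cor:two}
Consider two unit-speed vehicles that start at the same time, each with its own initial and final oriented points. For rational data in binary, it is PSPACE-hard to decide whether they can arrive simultaneously by a given deadline, even if they move in different components of $\F$.
\end{corollary}

\begin{proof}
Give the first vehicle the instance above. Give the second a straight run of length $l_o$ inside a separate rectangle, and take $l_o$ as the deadline. A common arrival time of at most $l_o$ exists exactly when $l_o$ is reachable for the first vehicle.
\end{proof}

\begin{remark}
Without obstacles, a reachable length is witnessed by three arcs \cite{rao}. With obstacles, Theorem \ref{thm:main} rules out witnesses of polynomial size that can be checked in polynomial time, however the trajectories are compressed, unless $\mathrm{NP}=\mathrm{PSPACE}$. In our hard instances, both $l_o$ and $1/\varepsilon$ are exponentially large. By Lemma \ref{lem:upper}, P2 is solvable in polynomial time when both are polynomially bounded.
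\end{remark}

\section{Illustrative examples}
\label{sec:examples}

\textbf{Example 1:} Let $\F=[-1,1]^2$ and $A=B=((1,0),\pi/2)$. After arc length $s\le\pi/2$, the second coordinate of a trajectory is at least $\sin s$, with equality only for a unit arc. A trajectory of length at least $\pi/2$ must therefore begin with a quarter of the inscribed circle. Repeating this argument leaves a final portion shorter than $\pi/2$. This portion can end with the heading of $B$ only if it starts at $A$, and it can then return to $(1,0)$ only if it has length zero. Hence, $\LL=\{0,2\pi,4\pi,\dots\}$. This set has infinitely many gaps, so the exception in Theorem \ref{thm:gaps} occurs with $r_*=1$.

\medskip
\noindent\textbf{Example 2:} Let $M=4$, $N=5$, $S=\{3,-2\}$ and $G=\{0,\dots,4\}$. Traversing $0,3,1,4,2,0$ twice gives a walk. The numbers $\lambda_i/u$ are $3,4,5,6,2$, each occurring twice. By \eqref{eq:halflap}, the five laps have total length $20\pi+\frac{440}{3}u^3+O(u^5)$, and a small dilation brings this to $l_o$. Now narrow the opening of the two test gates by $u$, so that $G=\{0,\dots,3\}$. Every attempted walk stops after $0,3,1$. By Lemma \ref{lem:no}, the length $l_o$ is no longer reachable, even with tolerance $\varepsilon$.

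\section{Conclusion}
\label{sec:conclusion}

We have studied trajectories of a desired length for a Dubins vehicle among polygonal obstacles. Part of the obstacle-free picture survives. Arcs and segments attain every reachable length, the reachable lengths up to any bound are computable from rational data, and there are finitely many gaps for all turning radii but at most one. However, the number of changeover points can grow linearly with the length. For binary data, deciding whether one length is reachable is PSPACE-hard, and it is PSPACE-complete when a tolerance is allowed.

Three questions remain. We do not know whether P1 itself belongs to PSPACE. Our reduction uses exponentially many laps, so it does not classify the problem when $l_o$ is polynomially bounded and the tolerance is exponentially small. It also uses obstacles inside the corridor, which leaves open the case where the free space is a simple polygon.

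\begin{thebibliography}{99}
\bibitem{dubins} L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{American Journal of Mathematics}, vol.~79, pp.~497--516, 1957.
\bibitem{patsko} V.~S. Patsko, S.~G. Pyatko, and A.~A. Fedotov, ``Three-dimensional reachability set for a nonlinear control system,'' \emph{Journal of Computer and Systems Sciences International}, vol.~42, 2003.
\bibitem{chen} Z.~Chen, K.~Wang, and Y.~Lu, ``Elongation of curvature-bounded path,'' arXiv:2109.02125, 2021.
\bibitem{rao} A.~K. Rao and T.~Tripathy, ``Trajectory elongation strategies with minimum curvature discontinuities for a Dubins vehicle,'' arXiv:2410.04129, 2024.
\bibitem{fortune} S.~Fortune and G.~Wilfong, ``Planning constrained motion,'' \emph{Annals of Mathematics and Artificial Intelligence}, vol.~3, pp.~21--82, 1991.
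\bibitem{backer} J.~Backer and D.~Kirkpatrick, ``Finding curvature-constrained paths that avoid polygonal obstacles,'' in \emph{Proc. Symposium on Computational Geometry}, 2007.
\bibitem{jacobs} P.~Jacobs and J.~Canny, ``Planning smooth paths for mobile robots,'' in \emph{Nonholonomic Motion Planning}, Kluwer, 1993.
\bibitem{agarwalwang} P.~K. Agarwal and H.~Wang, ``Approximation algorithms for curvature-constrained shortest paths,'' \emph{SIAM Journal on Computing}, vol.~30, 2001.
\bibitem{convex} P.~K. Agarwal, T.~Biedl, S.~Lazard, S.~Robbins, S.~Suri, and S.~Whitesides, ``Curvature-constrained shortest paths in a convex polygon,'' \emph{SIAM Journal on Computing}, vol.~31, 2002.
\bibitem{moderate} J.-D. Boissonnat and S.~Lazard, ``A polynomial-time algorithm for computing shortest paths of bounded curvature amidst moderate obstacles,'' \emph{International Journal of Computational Geometry and Applications}, vol.~13, 2003.
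\bibitem{reifwang} J.~Reif and H.~Wang, ``The complexity of the two dimensional curvature-constrained shortest-path problem,'' in \emph{Proc. Workshop on the Algorithmic Foundations of Robotics}, 1998.
\bibitem{kkp} D.~Kirkpatrick, I.~Kostitsyna, and V.~Polishchuk, ``Hardness results for two-dimensional curvature-constrained motion planning,'' in \emph{Proc. Canadian Conference on Computational Geometry}, 2011.
\bibitem{reif} J.~H. Reif, ``Complexity of the mover's problem and generalizations,'' in \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 1979.
\bibitem{reifsharir} J.~Reif and M.~Sharir, ``Motion planning in the presence of moving obstacles,'' \emph{Journal of the ACM}, vol.~41, 1994.
\bibitem{cannyreif} J.~Canny and J.~Reif, ``New lower bound techniques for robot motion planning problems,'' in \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 1987.
\bibitem{fj} J.~Fearnley and M.~Jurdzi\'nski, ``Reachability in two-clock timed automata is PSPACE-complete,'' \emph{Information and Computation}, vol.~243, pp.~26--36, 2015. arXiv:1302.3109.
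\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{baker} A.~Baker, \emph{Transcendental Number Theory}. Cambridge University Press, 1975.
\bibitem{chang} E.-C. Chang, S.~W. Choi, D.~Kwon, H.~Park, and C.~K. Yap, ``Shortest path amidst disc obstacles is computable,'' \emph{International Journal of Computational Geometry and Applications}, vol.~16, 2006.
\bibitem{savitch} W.~J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{Journal of Computer and System Sciences}, vol.~4, pp.~177--192, 1970.
\end{thebibliography}

\end{document}
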